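# The Price of Freshness Is Entropy: The Throughput–AoI Capacity Region of a Rayleigh Fading Channel Shared by Many Unreliable Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station that observes fading channels gains throughput by serving whichever device is strongest. It keeps information fresh by serving devices at regular intervals. This paper determines the trade-off between the two goals for the true Age of Information (AoI). We consider heterogeneous unreliable devices, one transmission per slot, and Rayleigh fading that is independent across devices and slots.

We give outer and inner bounds on the throughput-AoI capacity region that are described by the same formula. In AoI they differ by at most $2/p_{\min}$ slots, where $p_{\min}$ is the smallest success probability. Their other differences, an additive term in channel gain and a factor in throughput, vanish when each device's share of the slots is small relative to its success probability. Each device pays for its own freshness with a loss of channel gain. The loss is the relative entropy of its inter-delivery time from the exponential law, and it is minimized by a truncated Gaussian.

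For linear rates and any number of devices, a simple index policy comes within $0.43$ of the best mean scheduled gain under given AoI constraints, while exceeding them by at most $2/p_{\min}$. For $N$ identical devices, a sufficiently large constant excess over the minimum AoI buys asymptotically half of the multiuser diversity gain $\log N$, and no more.

## 1 Introduction

Remote sensing applications need data that is both plentiful and recent. Wang and Hou [1] expressed this requirement through the *throughput-AoI capacity region*, the set of throughputs and average ages that some scheduling policy can give all devices at once. They described the region for static unreliable channels, assuming that AoI equals an approximation built from the mean and temporal variance of the deliveries. They left dynamic channels for future work.

Fading creates a conflict that static channels do not have. Among $N$ identical reliable devices, round robin has AoI $(N+1)/2$ and transmits at mean channel gain $1$. Serving the strongest device raises the mean gain to about $\log N$, but it makes the service memoryless, and the AoI becomes $N$. The optimal curve between these points cannot be found by a multiplicative approximation. As we show, lowering the AoI from $N$ to $0.51N$ changes the best gain by only a constant, out of $\log N$.

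This paper resolves the trade-off at that scale, for heterogeneous devices. Suppose device $i$ has success probability $p_i$, receives a fraction $\rho_i$ of the slots, and has AoI $h_i$. Up to errors that we bound, the channel gain at which it can transmit is

$$
1+\log\frac1{\rho_i}\;-\;\kappa_i\;-\;D(2p_i\rho_ih_i-1).
$$

The term $\kappa_i$ is a contention cost. It couples the devices but does not involve their ages. The last term is the price of freshness. It involves no other device, and $D$ is one explicit function for all networks.

The contributions are as follows. They all assume one transmission per slot and independent Rayleigh fading known to the scheduler.

- We prove an outer bound for history-dependent policies and achieve it with a virtual-clock policy. Rates may be any nondecreasing functions that are concave in the gain and convex in its logarithm, such as Shannon rates. If all $\rho_i\le\varepsilon p_i$ with $\varepsilon$ small, the gaps are $2/p_{\min}$ in AoI, $O(1/\sqrt{\log(1/\varepsilon)})$ in gain, and a factor $1-O(\varepsilon^{1/9})$ in throughput.
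- For linear rates, we prove a constant-gap result for the mean scheduled gain. It needs no assumption on the network size or the shares.
- For identical devices, we obtain the asymptotically exact trade-off curve whenever the excess AoI tends to infinity, however slowly.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 introduces the two costs. Sections 5 and 6 prove the outer and inner bounds. Section 7 applies them, and Section 8 concludes.

## 2 Related Work

Kadota, Sinha and Modiano [4] minimized AoI under throughput constraints on static unreliable channels, with constant-factor guarantees. Guo et al. [3] introduced the approximation of AoI by mean and temporal variance. Wang and Hou used it to study the throughput-AoI capacity region [1] and then heterogeneous multichannel networks [2]. Both papers treat the approximation as exact. We follow the formulation of [1], and our contention cost plays the role of its system-wide variance.

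When channel states are observed, Talak, Karaman and Modiano [5] gave a policy within a factor 4 of the optimal AoI for ON/OFF channels under general interference. Bhat, Vaze and Motani [6] maximized the throughput of one fading link under AoI and power constraints, within a factor 2. Tang et al. [7] obtained asymptotically optimal AoI under power constraints when the number of simultaneous transmissions grows with the network. Multiuser diversity itself goes back to [8, 9], and Sharif and Hassibi [10] studied its cost in delay. To our knowledge, the optimal trade-off between multiuser diversity and AoI has not been determined before.

Several of our tools are classical. The one-slot constraint in the outer bound is a version of Border's inequality for auctions [11]. The link between exponential races and entropy underlies the logit choice model and the functional representation of Li and El Gamal [12]. Writing the entropy of a point process through its hazard rate goes back to McFadden [13], and ordering transmissions by a virtual clock to Zhang [14]. The maximum-entropy property of the truncated Gaussian is in [15].

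## 3 System Model

A base station (BS) serves $N$ devices in slots $t=1,2,\dots$. Device $i$ has normalized power gain $S_i(t)$. These gains are independent $\mathrm{Exp}(1)$ random variables. The BS observes the current gains and schedules at most one device. It may use the entire history and private randomness.

A transmission by device $i$ succeeds with probability $p_i\in(0,1]$, independently of everything else, and the BS sees the outcome. Let $Z_i(t)$ indicate a success. A success delivers $r_i(S_i(t))$ units of data, including a fresh update. The AoI starts at $a_i(1)=1$. It satisfies $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise.

We assume that each $r_i:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, and that $y\mapsto r_i(e^y)$ is convex. This covers the Shannon rate $\log(1+\mathrm{SNR}_i\,s)$ with arbitrary mean SNRs, and linear rates. It also covers $r_i\equiv1$, which is the model of [1] with one transmission per slot. For $s<0$ we read $r_i(s)$ as $r_i(0)$.

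**Definition 1.** The *throughput-AoI capacity region* consists of the vectors $\{(m_i,h_i)\}$ of finite numbers for which some policy satisfies, for all $i$,

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Z_i(t)r_i(S_i(t))]\ge m_i,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[a_i(t)]\le h_i .
$$

The *share* of a device up to time $T$ is the expected fraction of slots in which it is scheduled. We write $\mathcal C_\varepsilon$ for the part of the region achieved by policies under which the upper limit of each share is at most $\varepsilon p_i$.

Two problems illustrate the use of the region. We return to them in Section 7.

**Example 1 (Throughput maximization with hard AoI constraints).** Let $r_i(s)=s$, as in a wideband system. Given AoI requirements $h_i$, maximize $\sum_i m_i/p_i$, the mean gain of the scheduled device.

**Example 2 (The diversity–freshness curve).** For identical devices, find the largest total throughput when every AoI must be at most $h$.

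Logarithms are natural, $\gamma\approx0.577$ is Euler's constant, and $H$ denotes differential entropy. The letter $C$ denotes absolute constants. We use the decreasing involution

$$
\psi(z)=-\log(1-e^{-z}),\qquad -\log z\le\psi(z)\le\log(1+1/z). \tag{1}
$$

The variables $Q_i(t)=\psi(S_i(t))$ are again independent $\mathrm{Exp}(1)$, and $S_i(t)=\psi(Q_i(t))$.

## 4 The Entropy Cost of Freshness and System-Wide Contention

### 4.1 The cost of freshness

For $v>0$ define

$$
D(v)=1-\sup\{H(X):X\ge0,\ \mathbb EX=1,\ \operatorname{Var}X\le v\}. \tag{2}
$$

This is the least relative entropy from $\mathrm{Exp}(1)$ under the stated constraints. The function $D$ is finite, nonincreasing and convex, hence continuous. It vanishes for $v\ge1$.

Let $W$ be standard normal with density $\phi$. Write $R(b)=\phi(b)/\mathbb P(W>b)=\mathbb E[W\mid W>b]$ and $d=R(b)-b$. Conditioned on $W>b$, the variable $(W-b)/d$ has mean 1. Its variance $v$ is continuous in $b$, with limits $0$ and $1$ as $b\to-\infty$ and $b\to\infty$. So every $v\in(0,1)$ occurs, and we call this variable $X_v$.

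The log-density of $X_v$ is a concave quadratic. By Gibbs' inequality, $X_v$ therefore attains the supremum in (2). Computing its variance and entropy gives

$$
v=\frac{1-R(b)d}{d^2},\qquad D(v)=\frac12+\log\big(R(b)d\big)-\frac{bd}2 . \tag{3}
$$

Since $X_v$ is not exponential, $D(v)>0$ for $v<1$. Letting $b\to-\infty$ gives

$$
D(v)=\tfrac12-\tfrac12\log(2\pi v)+o(1)\qquad(v\to0). \tag{4}
$$

Let $X_1\sim\mathrm{Exp}(1)$, and let $\chi_v$ be the hazard rate of $X_v$. A continuous survival function evaluated at its own random variable is uniform on $(0,1)$. Hence any $X$ with a density, finite entropy and hazard rate $\chi$ satisfies

$$
\mathbb E\log\chi(X)=1-H(X). \tag{5}
$$

**Lemma 1.** *For $0<v\le1$,*

$$
\mathbb E\log\chi_v(X_v)=D(v),\qquad \operatorname{Var}\log\chi_v(X_v)\le C,\qquad \mathbb E\chi_v(X_v)\le10\min\{v^{-1/2},e^{D(v)}\}.
$$

*Proof.* The first claim is (5), and the case $v=1$ is trivial. Let $v<1$. Let $f$ and $\bar F$ be the density and survival function of $X_v$, and let $f_0=\sup f$.

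Since $f$ is log-concave, $I(s)=f(\bar F^{-1}(s))$ is concave on $(0,1)$. Thus $f_0\min(s,1-s)\le I(s)\le f_0$. Now $\chi_v(X_v)=I(s)/s$ with $s$ uniform. This bounds the variance of its logarithm and gives $D(v)\ge\log(f_0/2)$.

Next, $\chi_v(X_v)=dR(W)$ conditioned on $W>b$, and $R(z)\le1+z^+$. Hence $\mathbb E\chi_v(X_v)\le d(1+R(b^+))$. Also $f_0\ge dR(b^+)/2$ and $R(b^+)\ge\sqrt{2/\pi}$. Together these give $\mathbb E\chi_v(X_v)\le5f_0$. Finally, $f_0\le2e^{D(v)}$ by the previous paragraph, and a log-concave density of variance $v$ is at most $v^{-1/2}$ [16, Lemma 5.5]. ∎

The next lemma shows that a small AoI forces a cost of at least $D$ on any discrete inter-delivery time.

**Lemma 2.** *Let $X$ be a positive integer random variable with mean $1/\mu$ and hazard $y(a)=\mathbb P(X=a\mid X\ge a)$. Suppose $\mathbb E[X(X+1)]\le2h/\mu$, and put $v=2\mu h-1$. Then $v\ge\mu$, and for every $k\ge0$,*

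$$
\mathbb E\log\frac1{y(X)}\le\log\frac1\mu-D(v), \tag{6}
$$

$$
\mathbb E\log\Big(k+\frac1{y(X)}\Big)\le\log\frac1\mu-D(v)+(k+2)\sqrt\mu . \tag{7}
$$

*Proof.* The hypothesis says that $\operatorname{Var}X+1/\mu\le v/\mu^2$, so $v\ge\mu$.

We smooth $X$ into a variable $X'$ that has density $\omega_a(t)$ given $X=a$. Let $f$ and $\chi$ be the density and hazard rate of $X'$. Bayes' rule gives

$$
\mathbb E\Big[\frac1{y(X)}\,\Big|\,X'=t\Big]\le\frac1{f(t)}\sum_a\mathbb P(X\ge a)\,\omega_a(t). \tag{8}
$$

Both smoothings below have $\operatorname{Var}X'=\operatorname{Var}X+1/\mu$ and $\mathbb EX'\ge1/\mu$. By (2) and (5),

$$
\mathbb E\log\frac1{\chi(X')}\le\log\mathbb EX'-D(v). \tag{9}
$$

For (6), let $X'$ be a sum of $X$ independent $\mathrm{Exp}(1)$ variables. Then $\omega_a(t)=e^{-t}t^{a-1}/(a-1)!$, and the sum in (8) equals $\mathbb P(X'>t)$. The right side of (8) is therefore $1/\chi(t)$. Jensen's inequality and (9) give (6).

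For (7), put $\theta=\sqrt\mu$ and let $X'$ be $X$ plus an independent exponential variable of rate $\theta$. Then $\omega_a(t)=\theta e^{-\theta(t-a)}\mathbf 1\{t\ge a\}$ and $\chi\le\theta$. Moreover,

$$
\mathbb P(X'>t)=\int_{-\infty}^t\mathbb P(X>s)\,\theta e^{-\theta(t-s)}ds\ge e^{-\theta}\sum_a\mathbb P(X\ge a)\,\omega_a(t).
$$

Thus $\mathbb E[k+1/y(X)\mid X']\le(k\theta+e^\theta)/\chi(X')$. Apply Jensen's inequality and (9), using $\log(k\theta+e^\theta)\le(k+1)\theta$ and $\mathbb EX'=(1+\theta)/\mu$. ∎

### 4.2 The cost of contention

Several devices may have excellent channels in one slot and none in the next. We will show that the resulting loss is the cost of dividing a single exponential random variable among the devices.

**Definition 2.** A *split* for positive shares $\rho_1,\dots,\rho_N$ is a family of nonnegative random variables $Y_i$ with $\mathbb EY_i=1$ and $\sum_i\rho_iY_i\le U$, where $U\sim\mathrm{Exp}(1)$. The *contention cost* of device $i$ is $\kappa(Y_i)=\mathbb E[Y_i\log Y_i]\ge0$.

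A split exists exactly when $\sum_i\rho_i\le1$. The equal split $Y_i=U$ costs every device $1-\gamma$.

Write $X\le_{\rm cx}X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for all convex $\varphi$. We use three known facts about integrable random variables.

- **(F1)** If $X\le_{\rm cx}X'$, there is a coupling with $\mathbb E[X'\mid X]=X$ [17, 18].
- **(F2)** Suppose that for every $s\in(0,1]$, the integral over $(0,s)$ of the quantile function of $X$ is at most that of $X'$. Then there is a coupling with $\mathbb E[X\mid X']\le X'$ [17, 18].
- **(F3)** If $X_0+\dots+X_N=U$, there are nondecreasing functions $B_i$ with $\sum_iB_i(u)=u$ and $B_i(U)\le_{\rm cx}X_i$ [19, 20].

The functions in (F3) are 1-Lipschitz. If all $X_i\ge0$, then all $B_i\ge0$ on $[0,\infty)$, and so $B_i(0)=0$. In that case monotonicity also gives

$$
B_i(u)\le e^u\,\mathbb EX_i . \tag{10}
$$

**Lemma 3.** *Let $\{Y_i\}$ be a split, let $u_0>0$, and put $K=e^{u_0}$. There are random variables $\bar Y_i\le_{\rm cx}Y_i$ with $0\le\bar Y_i\le K$, and nonnegative nondecreasing functions $B_0,\dots,B_N$ with $\sum_iB_i(u)=u$, such that the variables $\hat Y_i=B_i(U)/\rho_i$, $i\ge1$, form a split with*

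$$
\mathbb E\hat Y_i^2\le2K,\qquad\kappa(\hat Y_i)\le\kappa(\bar Y_i)+(1+u_0)^{-2}.
$$

*Proof.* Apply (F3) to the variables $\rho_iY_i$ and the remainder $U-\sum_i\rho_iY_i$, obtaining functions $\tilde B_i$. Set

$$
\bar Y_i=\mathbb E[\tilde B_i(U)/\rho_i\mid\min(U,u_0)].
$$

Then $\bar Y_i\le_{\rm cx}Y_i$. On $\{U\le u_0\}$, (10) gives $\bar Y_i\le K$. On $\{U>u_0\}$, $\bar Y_i$ is a constant that is at most $1/\mathbb P(U>u_0)=K$, and $\sum_i\rho_i\bar Y_i\le1+u_0$.

Let $V=1$ on $\{U\le u_0\}$ and $V=U/(1+u_0)$ otherwise. Given $U>u_0$, the variable $V$ has mean 1 and variance $(1+u_0)^{-2}$. Hence $\{\bar Y_iV\}$ is a split with second moments at most $2K$. Since $V\log V\le V(V-1)$, its costs are at most $\kappa(\bar Y_i)+(1+u_0)^{-2}$. Applying (F3) to this split preserves both bounds. ∎

## 5 An Outer Bound of the Capacity Region

Consider shares and AoI values that satisfy, for all $i$,

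$$
0<\rho_i\le\varepsilon p_i,\qquad h_i\ge\frac1{2\mu_i}+\frac12,\qquad\text{where }\mu_i=p_i\rho_i . \tag{11}
$$

Given a split $\{Y_i\}$, define

$$
v_i=2\mu_ih_i-1,\qquad g_i=1+\log\frac1{\rho_i}-\kappa(Y_i)-D(v_i). \tag{12}
$$

Throughout, $L=\log(1/\varepsilon)$.

**Theorem 1.** *Let $0<\varepsilon<1$. If $\{(m_i,h_i)\}\in\mathcal C_\varepsilon$, then there are shares satisfying (11) and a split such that*

$$
m_i\le\mu_i\,r_i\big(g_i+16L^{-2}+3\varepsilon^{1/4}\big)\qquad\text{for all }i .
$$

*The vector $\rho$ can be taken to be a limit point of the shares of the achieving policy.*

*Proof.* **Step 1: long-run frequencies.** Average over $t\le T$ the law of $a_i(t)$ and the measure

$$
\mathbb P(i\text{ is scheduled at }t,\ a_i(t)=a,\ Q_i(t)\in dz).
$$

This measure is at most $\mathbb P(a_i(t)=a)e^{-z}dz$, because the current channel is independent of the age. The averaged age laws have bounded means, so they are tight.

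By weak-* compactness and a diagonal argument, the averages converge along a common subsequence. The limits are a probability law $\pi_i$ of mean at most $h_i$, and measures $\pi_i(a)x_i(a,z)\,dz$ with $0\le x_i(a,z)\le e^{-z}$. Put

$$
x_i(a)=\int x_i(a,z)\,dz,\qquad\rho_i=\sum_a\pi_i(a)x_i(a),\qquad\rho_i\bar g_i=\sum_a\pi_i(a)\int x_i(a,z)\psi(z)\,dz .
$$

By tightness, $\rho_i$ is the limiting share and $\bar g_i$ is the limiting mean gain of device $i$ when scheduled.

The age recursion gives $\pi_i(a+1)=\pi_i(a)(1-p_ix_i(a))$. Summing over $a$ gives $\mu_i=\pi_i(1)>0$. Define $X_i$ by $\mathbb P(X_i\ge a)=\pi_i(a)/\mu_i$. It has mean $1/\mu_i$ and hazard $y_i(a)=p_ix_i(a)$, and

$$
\mathbb P(X_i=a)=\frac{\pi_i(a)x_i(a)}{\rho_i},\qquad\mathbb E[X_i(X_i+1)]\le\frac{2h_i}{\mu_i}. \tag{13}
$$

Lemma 2 now gives (11). Concavity of $r_i$ gives $m_i\le\mu_ir_i(\bar g_i)$. It remains to bound $\bar g_i$.

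**Step 2: the one-slot constraint.** For $c\in(0,1)$, let $\mathcal A_i(a)=\{z:x_i(a,z)>c\}$. Let $\ell_i(a,c)\le\log(1/c)$ be the Lebesgue measure of this set. Put

$$
\ell_i(c)=\sum_a\pi_i(a)\ell_i(a,c),\qquad\ell(c)=\sum_i\ell_i(c).
$$

An $\mathrm{Exp}(1)$ variable avoids a set of measure $s$ with probability at least $e^{-s}$. Given the ages at time $t$, the probability that $Q_i(t)\in\mathcal A_i(a_i(t))$ for some $i$ is therefore at most $1-\exp(-\sum_i\ell_i(a_i(t),c))$.

At most one device is scheduled. Averaging over time and applying Jensen's inequality thus gives

$$
\sum_{i,a}\pi_i(a)\int_{\mathcal A_i(a)}x_i(a,z)\,dz\le1-e^{-\ell(c)} .
$$

This step allows any dependence among the ages. The left side equals $c\,\ell(c)+\int_c^1\ell(c')\,dc'$, so

$$
\int_c^1\ell(c')\,dc'\le\max_{s\ge0}(1-e^{-s}-cs)=\int_c^1\log\frac1{c'}\,dc' .
$$

Let $\Theta$ be uniform on $(0,1)$. Both integrands are nonincreasing, and $\log(1/\Theta)\sim\mathrm{Exp}(1)$. By (F2), we can couple $\Theta$ with $U\sim\mathrm{Exp}(1)$ so that $\mathbb E[\ell(\Theta)\mid U]\le U$. Since $\mathbb E\ell_i(\Theta)=\rho_i$, the variables $\mathbb E[\ell_i(\Theta)\mid U]/\rho_i$ form a split.

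Apply Lemma 3 to this split with $u_0=L/4$, so that $K=\varepsilon^{-1/4}$. We obtain $\bar Y_i$ and $\hat Y_i$, with $\rho_i\bar Y_i\le_{\rm cx}\ell_i(\Theta)$.

**Step 3: separating the two costs.** Fix a device and drop its index, except on $\ell_i$. By (1),

$$
\int_0^s\psi(z)\,dz\le F(s):=s+s\log(1+1/s),
$$

and $F$ is concave. Since $\psi$ is decreasing, integrating over the level sets of $x(a,\cdot)$ gives

$$
\rho\bar g\le\sum_a\pi(a)\,\mathbb EF(\ell_i(a,\Theta)).
$$

By (F1), couple $\Theta$ with $\bar Y$ so that $\mathbb E[\ell_i(\Theta)\mid\bar Y]=\rho\bar Y$. Set $J_a=\mathbb E[\ell_i(a,\Theta)\mid\bar Y]$. Then $\mathbb EJ_a=x(a)$ and $\sum_a\pi(a)J_a=\rho\bar Y$. Consequently,

$$
\begin{aligned}
\rho\big(\bar g-1+\kappa(\bar Y)\big)
&\le\sum_a\pi(a)\,\mathbb E\Big[J_a\log\frac{(J_a+1)\bar Y}{J_a}\Big]\\
&\le\sum_a\pi(a)x(a)\log\frac{\mathbb E[(J_a+1)\bar Y]}{x(a)}\\
&\le\sum_a\pi(a)x(a)\log\Big(K+\frac1{x(a)}\Big).
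\end{aligned}
$$

The first line uses concavity of $F$. The second is Jensen's inequality under the weight $J_a/x(a)$. The third uses $\bar Y\le K$ and $\mathbb E\bar Y=1$.

By (13), the last sum equals $\rho\,[\log p+\mathbb E\log(K/p+1/y(X))]$. Apply (7) with $k=K/p$, and note that $\sqrt\mu\le\sqrt\mu/p\le\sqrt\varepsilon$. This gives

$$
\bar g\le1+\log\frac1\rho-\kappa(\bar Y)-D(v)+(K+2)\sqrt\varepsilon .
$$

Finally, $\kappa(\bar Y)\ge\kappa(\hat Y)-16L^{-2}$ and $(K+2)\sqrt\varepsilon\le3\varepsilon^{1/4}$. The theorem follows with the split $\{\hat Y_i\}$. ∎

## 6 A Matching Inner Bound of the Capacity Region

**Theorem 2.** *There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let the shares and AoI values satisfy (11), and let $\{Y_i\}$ be a split. Then one policy gives every device $i$ a share of exactly $\rho_i$, an AoI of at most $h_i+2/p_{\min}$, and a throughput of at least*

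$$
(1-C\varepsilon^{1/9})\,\mu_i\,r_i\big(g_i-CL^{-1/2}\big).
$$

Theorems 1 and 2 range over the same parameters and use the same $g_i$. Their constants do not depend on the number of devices, the rate functions, or the ratios between the shares. The added AoI does not grow with the inter-delivery times.

To prove Theorem 2, we first fix the law of the schedule, which determines the AoI. We then couple that schedule to the channels, which determines the throughput.

If $v_i>1$, lower $h_i$ until $v_i=1$. This leaves $g_i$ unchanged, so we may assume $\mu_i\le v_i\le1$. Idle slots are assigned to a dummy device $0$ with $\rho_0=1-\sum_{i\ge1}\rho_i$ and $p_0=v_0=1$.

### 6.1 The virtual renewal clock

The BS keeps a continuous *virtual age* $A_i$ for each device. Define

$$
\xi_i=\chi_{v_i}(\mu_iA_i),\qquad\lambda_i=\rho_i\xi_i,\qquad\Lambda=\sum_{i=0}^N\lambda_i,\qquad q_i=\lambda_i/\Lambda ,
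$$

where $\xi_0\equiv1$. A *virtual renewal clock* (VRC) policy repeats three steps.

1. Increase all virtual ages at unit speed until a simulated clock of intensity $\Lambda$ ticks.
2. Use the next real slot. Schedule a device by any rule that selects $i$ with probability $q_i$, given the past and the virtual ages. This probability is taken over the current channels and the BS's coins.
3. If the transmission succeeds, reset that device's virtual age to zero.

In virtual time, device $i$ has successes at intensity $p_i\lambda_i$ and failures at intensity $(1-p_i)\lambda_i$. These intensities depend only on $A_i$, and no two devices transmit together. The devices therefore evolve as *independent* processes in virtual time. The successes of device $i$ form a renewal process with intervals distributed as $X_{v_i}/\mu_i$.

In the time-stationary version, the $A_i$ are independent, and $\mu_iA_i$ has density $\mathbb P(X_{v_i}>\cdot)$. Hence, for $i\ge1$ and any test function $\varphi$,

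$$
\mathbb E[\xi_i\varphi(\xi_i)]=\mathbb E\varphi(\chi_{v_i}(X_{v_i})). \tag{14}
$$

In particular, $\mathbb E\xi_i=1$ and $\mathbb E\Lambda=1$.

We draw the virtual ages for the first slot from the stationary law weighted by $\Lambda$. This is the law seen at a typical tick, so the sequence of slots is stationary [21]. Per-slot means are then time-stationary means weighted by $\Lambda$. The share of device $i$ is $\mathbb E[\Lambda q_i]=\rho_i$.

**Lemma 4.** *Under any VRC policy, device $i$ has AoI at most $h_i+2/p_{\min}$. This does not require small shares.*

*Proof.* Let $N_j(t)$ count the attempts of device $j$ in a stationary virtual interval of length $t$. Its mean is $\rho_jt$.

Each $X_v$ has a nondecreasing hazard rate. The expected number of successes of $j$ within time $s$ after a success is therefore at most $\mu_js$ [22, Ch. 6]. From any other state it is at most $1+\mu_js$. Expected attempts equal expected successes divided by $p_j$. So a typical attempt is followed, within time $s$, by at most $\rho_js+(1-p_j)/p_j$ further attempts on average. Counting ordered pairs of attempts gives

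$$
\mathbb E[N_j(t)(N_j(t)-1)]\le\rho_j^2t^2+2\rho_jt\,\frac{1-p_j}{p_j},
\qquad\text{so}\qquad
\operatorname{Var}N_j(t)\le\rho_jt\Big(\frac2{p_j}-1\Big).
$$

Now take a typical inter-delivery interval of device $i$. Its virtual length $X$ has mean $1/\mu_i$ and standard deviation $\sqrt{v_i}/\mu_i$. It contains a geometric number $n$ of attempts by $i$, with mean $1/p_i$ and standard deviation at most $1/p_i$. The other devices are stationary and independent of $(X,n)$.

The real length of the interval is $J=n+\sum_{j\ne i}N_j(X)$ slots. Thus $\mathbb EJ=1/p_i+(1-\rho_i)/\mu_i=1/\mu_i$. Conditioning on $(X,n)$ gives

$$
\operatorname{Var}J\le\Big(\frac{\sqrt{v_i}}{\mu_i}+\frac1{p_i}\Big)^2+\frac1{\mu_i}\sum_{j\ne i}\rho_j\Big(\frac2{p_j}-1\Big).
$$

Using $v_i\le1$ and $\mu_i/p_i^2\le\rho_i(2/p_i-1)$, the stationary AoI is

$$
\frac{\mathbb E[J(J+1)]}{2\,\mathbb EJ}\le\frac{1+v_i}{2\mu_i}+\frac1{p_i}+\sum_{j=0}^N\frac{\rho_j}{p_j}\le h_i+\frac2{p_{\min}} .
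$$

The actual age starts at 1, so it never exceeds its stationary version. ∎

### 6.2 Coupling the schedule to the channels

Apply Lemma 3 to the given split with $u_0=L^{1/4}$ and $K=e^{u_0}$. Note that $K$ grows more slowly than every power of $1/\varepsilon$. The resulting functions satisfy $\int e^{-u}dB_j(u)=\rho_j$.

Step 2 of the policy is carried out as an auction. Device $j$ bids

$$
\inf\{u:\xi_jB_j(u)\ge Q_j(t)\},
$$

where $Q_0(t)$ is a simulated $\mathrm{Exp}(1)$ variable. The lowest bid wins. Put $\Gamma(u)=\sum_j\xi_jB_j(u)$. Device $j$ wins with a bid in $du$ with probability $\xi_je^{-\Gamma(u)}dB_j(u)$. Its channel gain is then $\psi(\xi_jB_j(u))$.

The BS accepts a winning bid $u$ with probability $\min\{1,e^{\Gamma(u)-u}/\Lambda\}$. Device $j$ therefore wins and is accepted with probability

$$
q_j'=\xi_j\int\min\{e^{-\Gamma(u)},e^{-u}/\Lambda\}\,dB_j(u)\le q_j .
$$

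An accepted winner is scheduled. After a rejection, the BS schedules $j$ with probability proportional to $q_j-q_j'$. The selection probabilities are then exactly $q_j$, so this is a VRC policy.

**Lemma 5.** *For $\varepsilon\le\varepsilon_0$, this policy achieves the throughputs in Theorem 2.*

*Proof.* **Step 1: a formula for the accepted transmissions.** Fix $i\ge1$. Define a probability law $\mathbb P^*$ under which the following are independent:

- $\xi_i$, distributed as $\chi_{v_i}(X_{v_i})$;
- the other $\xi_j$, with their stationary laws;
- a bid $U^*$, with law $e^{-u}dB_i(u)/\rho_i$.

Put

$$
G=-\log\big(\xi_iB_i(U^*)\big),\qquad\beta=\min\{1,\Lambda e^{U^*-\Gamma(U^*)}\}.
$$

Count only accepted transmissions, weight by $\Lambda$, and use (14) and (1). The throughput of device $i$ is then at least

$$
\mu_i\,\mathbb E^*[\beta\,r_i(G)]. \tag{15}
$$

We will also use the following consequence of (14), Lemma 1 and $v_j\ge\mu_j$. Under the stationary law,

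$$
\rho_j\mathbb E\xi_j^2\le10\rho_j/\sqrt{\mu_j}\le10\sqrt\varepsilon\qquad(j\ge1). \tag{16}
$$

**Step 2: the law of $G$.** Let $Y^*=B_i(U^*)/\rho_i$. For $\varphi\ge0$, Fubini's theorem gives $\mathbb E^*\varphi(Y^*)=\mathbb E\int_0^{\hat Y_i}\varphi(y)\,dy$. So $Y^*$ has density $\mathbb P(\hat Y_i>y)\le1$, and

$$
\mathbb E^*Y^*=\tfrac12\mathbb E\hat Y_i^2\le K,\qquad\mathbb E^*\log Y^*=\kappa(\hat Y_i)-1 .
$$

It follows that each of the events $\{\log Y^*<-s\}$ and $\{\log Y^*>u_0+s\}$ has probability at most $e^{-s}$.

We have $G=\log(1/\rho_i)-\log\xi_i-\log Y^*$. Let $\hat g$ and $\sigma^2$ be its mean and variance. Lemmas 1 and 3 give

$$
\hat g=1+\log\frac1{\rho_i}-\kappa(\hat Y_i)-D(v_i)\ge g_i-L^{-1/2},\qquad\sigma^2\le C(1+u_0^2)\le C\sqrt L . \tag{17}
$$

By (16), $\mathbb E^*e^{-G}\le10K\sqrt\varepsilon$. Jensen's inequality then gives $\hat g\ge L/3$ for small $\varepsilon$. Lemma 1 and $\kappa\ge0$ give $\mathbb E^*e^{\hat g-G}\le10eK$. By Markov's inequality,

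$$
\mathbb P^*(G<\hat g/2)\le10eK\varepsilon^{1/6}. \tag{18}
$$

**Step 3: the weight $\beta$ is close to one.** We have

$$
1-\beta\le(1-\Lambda)^++\min\{1,(\Gamma(U^*)-U^*)^+\}.
$$

For the first term, $1-\Lambda\le\rho_i+\sum_{j\ne i}\rho_j(1-\xi_j)$. The sum has mean zero, and by (16) its variance is at most $10\sqrt\varepsilon$.

For the second term,

$$
\Gamma(U^*)-U^*\le e^{-G}+\sum_{j\ne i}(\xi_j-1)B_j(U^*).
$$

Given $U^*=u$, this sum has mean zero. By (10) and (16), its variance is at most $10\sqrt\varepsilon\,ue^u$. We use this bound when $u\le L/4$. Larger bids are rare, since the Cauchy–Schwarz inequality gives

$$
\mathbb P^*(U^*>L/4)\le\mathbb E[\hat Y_i;\,U>L/4]\le\sqrt{2K}\,\varepsilon^{1/8}.
$$

Adding these estimates,

$$
\mathbb E^*[1-\beta]\le\varepsilon+\sqrt{10}\,\varepsilon^{1/4}+10K\sqrt\varepsilon+\big(\sqrt{10L/4}+\sqrt{2K}\big)\varepsilon^{1/8}\le C\varepsilon^{1/9}. \tag{19}
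$$

**Step 4: from gain to rate.** Toss an additional coin that succeeds with probability $\beta$. Let $\mathcal E$ be the event that it succeeds and $G\ge\hat g/2$. By (18) and (19), $\delta=\mathbb P^*(\mathcal E^c)\le C\varepsilon^{1/9}$, which is at most $1/2$ for small $\varepsilon$. Hence

$$
\mathbb E^*[G-\hat g\mid\mathcal E]\ge-2\sigma\sqrt\delta,\qquad\mathbb E^*[(G-\hat g)^2\mid\mathcal E]\le2\sigma^2 .
$$

Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, followed by $e^x\ge1+x$. With (17), this gives

$$
\exp\mathbb E^*[\log G\mid\mathcal E]\ge\hat g-2\sigma\sqrt\delta-2\sigma^2/\hat g\ge g_i-CL^{-1/2}.
$$

Since $r_i(e^y)$ is convex and nondecreasing in $y$, (15) is at least $\mu_i(1-\delta)\,r_i(g_i-CL^{-1/2})$. ∎

Lemmas 4 and 5 together prove Theorem 2.

## 7 Applications and Analysis

### 7.1 Throughput maximization with hard AoI constraints

For Example 1, the auction can be replaced by an index rule, and small shares are not needed. Define

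$$
\Phi(h)=\max\Big\{\sum_i\rho_i\Big[\log\frac1{\rho_i}-D(2p_i\rho_ih_i-1)\Big]:\ \sum_i\rho_i=1,\ \ \rho_i\ge\frac1{p_i(2h_i-1)}\Big\}.
$$

**Theorem 3.** *Let $r_i(s)=s$, and let $N$, the $p_i$ and the $h_i\ge1$ be arbitrary.*

1. *If a policy meets the AoI requirements $h_i$, then the maximization above is feasible and $\sum_im_i/p_i\le\Phi(h)+1$.*
2. *If the maximization is feasible, run the VRC with maximizing shares and schedule the device with the largest $\lambda_i/Q_i(t)$. Then every AoI is at most $h_i+2/p_{\min}$, and $\sum_im_i/p_i\ge\Phi(h)+\gamma$.*

*Proof.* For the first part, we may assume that the policy never idles. Indeed, it can fill idle slots and ignore those transmissions in later decisions. Step 1 of the proof of Theorem 1 does not use small shares, and it now yields $\sum_i\rho_i=1$ together with the lower bounds on $\rho_i$.

An $\mathrm{Exp}(1)$ variable has integral at most $x(1+\log(1/x))$ over any event of probability $x$. By (13) and (6),

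$$
\bar g_i\le1+\mathbb E\log\frac{p_i}{y_i(X_i)}\le1+\log\frac1{\rho_i}-D(v_i).
$$

Summing $m_i/p_i\le\rho_i\bar g_i$ proves the first part.

For the second part, fix the virtual ages. The variables $Q_i/\lambda_i$ are independent exponentials. The smallest has index $I=i$ with probability $q_i$, so Lemma 4 applies. Its value is exponential of rate $\Lambda$ and independent of $I$. Given $I$, the variable $Q_I$ is therefore $q_I$ times an $\mathrm{Exp}(1)$ variable.

By (1), the mean scheduled gain is at least $\gamma+\sum_iq_i\log(1/q_i)$. Weighting by $\Lambda$ gives

$$
\sum_i\frac{m_i}{p_i}\ge\gamma+\mathbb E[\Lambda\log\Lambda]-\sum_i\mathbb E[\lambda_i\log\lambda_i].
$$

The middle term is nonnegative because $\mathbb E\Lambda=1$. By (14) and Lemma 1, $\mathbb E[\lambda_i\log\lambda_i]=\rho_i(\log\rho_i+D(v_i))$. ∎

### 7.2 The diversity–freshness curve

Consider Example 2 with a fixed success probability $p$ and a fixed nonconstant rate function $r$. By Lemma 2, no policy gives all devices an AoI below $N/(2p)+1/2$. Let $\mathcal R_N(\Delta)$ be the supremum of the total throughput when every AoI is at most $N/(2p)+\Delta$.

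**Theorem 4.** *If $N\to\infty$ and $\Delta=\Delta_N\to\infty$, then*

$$
\mathcal R_N(\Delta)=p\;r\Big(\log N+\gamma-D\big(2p\Delta/N\big)+o(1)\Big). \tag{20}
$$

*If also $\Delta=o(N)$, the argument of $r$ equals $\frac12\log(4\pi pN\Delta)+\gamma-\frac12+o(1)$. For every fixed $\Delta\ge\frac12+\frac2p$,*

$$
\mathcal R_N(\Delta)=p\,r\big(\tfrac12\log N+O(1)\big).
$$

*Proof.* For the upper bound, fill the idle slots of a policy and relabel the devices uniformly at random at the start. All shares become $1/N$, the AoI bound is preserved, and each device receives at least the average throughput. Apply Theorem 1 with $\varepsilon=1/(pN)$.

The average of the $Y_i$ has mean 1 and is at most $U$, so it equals $U$. By convexity, some device has $\kappa(Y_i)\ge\kappa(U)=1-\gamma$. The bound of Theorem 1 for that device is the upper bound in (20). This argument also applies to fixed $\Delta$.

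For the lower bound, apply Theorem 2 with $\rho_i=1/N$, $Y_i=U$ and $h_i=N/(2p)+\Delta-2/p$. This replaces $v=2p\Delta/N$ by $v-4/N$. If $\Delta\to\infty$, their ratio tends to 1. By (4) and continuity, $D$ then changes by $o(1)$. For fixed $\Delta$, it changes by $O(1)$.

It remains to absorb the factor $1-O(N^{-1/9})$. Concavity gives $r(s)=O(s)$ for large $s$. Since $r(e^y)$ is convex, nondecreasing and nonconstant, there is $c>0$ with $r(s)-r(s-t)\ge ct/s$ for large $s$ and $0\le t\le1$. Here $s$ is of order $\log N$. The factor therefore shifts the argument of $r$ by $O(N^{-1/9}\log^2N)=o(1)$.

The last two claims follow from (4). ∎

Serving the strongest device gives AoI $N/p$ and mean gain $\log N+\gamma+o(1)$. The table lists points on the limiting curve, computed from (3).

| AoI divided by $N/p$ | 1 | 0.785 | 0.690 | 0.605 | 0.555 |
|---|---|---|---|---|---|
| Loss $D$ in normalized gain | 0 | 0.048 | 0.150 | 0.380 | 0.689 |

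Near the other end of the curve, an excess AoI of $N^\alpha$, with $0<\alpha\le1$, buys a fraction $(1+\alpha)/2$ of the gain $\log N$.

### 7.3 Comparison with the second-order approximation

The approximation of [1, 3] does not capture this trade-off. Take $p=1$ and $r(s)=s$. Serve the strongest device for $n$ slots, then serve the lagging devices until all delivery counts agree, and repeat.

For fixed $N$, the second phase lasts $O(\sqrt n)$ slots on average, so the throughput approaches its maximum as $n\to\infty$. The counts never differ by more than $n$, so every temporal variance is zero. The approximation therefore predicts an AoI of $(N+1)/2$ at essentially full throughput. By Theorem 4, however, any policy within $o(1)$ of full throughput leaves some device with AoI at least $(1-o(1))N$.

## 8 Conclusions

For many devices sharing a Rayleigh fading channel, the throughput-AoI capacity region separates into two parts. The devices divide a contention cost that does not depend on their ages, and each pays an entropy cost for its own freshness. Independent truncated Gaussian renewal processes, run on a virtual clock, achieve this description with a constant addition to the AoI.

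The results concern one transmission per slot and fading without memory. The gain gap in Theorem 2 closes only logarithmically, so Theorem 3 is the more informative statement for small networks. Several simultaneous transmissions, as in [1], and time-correlated fading are not covered here.
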